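# First Hitting Time Lower Bounds for Metropolis-Hastings Samplers on Finite Spaces

Claude

*Autonomous unpublished manuscript*

In this paper, we ask how much sooner a Metropolis-Hastings sampler on a finite space can find a state than independent draws from its target $p$. Maciuca and Zhu showed that the Independence Metropolis Sampler, started from its proposal, needs at least $1/p_i$ steps on average to hit state $i$, and that other samplers can do better. We determine how far this improvement can go. For every irreducible reversible chain and every starting distribution, the states with mean *first hitting time* at most $1/p_i-G$ have total probability at most $(\sqrt{4/3}+o(1))G^{-1/2}$ as $G\to\infty$. Examples show that the constant cannot be lowered below $\sqrt{32/27}$. For the uniform target on $n$ states, the least possible value $T$ of the $k$-th smallest mean hitting time satisfies $1/T-1/n\asymp 1/k^2$. Finally, when the proposal is at most $M$ times the target and $1\le M\le G$, the largest possible probability of the above states is of order $\min\{M,\sqrt{M\log(eG/M)}\}/G$.

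Keywords: Electrical Network, First Hitting Time, Independence Metropolis Sampler, Lower Bound, Metropolis-Hastings.

## 1 Introduction

A Markov chain sampler is sometimes used to search for individual states, and its speed is then measured by the first hitting time (f.h.t). Let the chain have target $p$, draw its first state $X_1$ from $q$, and put $\tau(i)=\min\{m\ge1:X_m=i\}$. Independent draws from $p$ give $E[\tau(i)]=1/p_i$.

Using the eigenanalysis of Liu [5], Maciuca and Zhu [9] showed that the Independence Metropolis Sampler (IMS) with proposal and starting distribution $q$ satisfies

$$E[\tau(i)]=\frac1{p_i(1-\lambda_i)}\ \ge\ \frac1{p_i}. \tag{1.1}$$

Here $1-\lambda_i$ equals the probability of accepting a proposal made at $i$. They also showed that the barrier $1/p_i$ can be broken. If the proposal matrix has $Q_{ij}\ge p_j$ for all $i\ne j$, then $E[\tau(i)]\le1+(1-q_i)/p_i$. This guarantees a saving of $G$ steps where $q_i\ge(G+1)p_i$, which is a set of probability at most $1/(G+1)$. For a general proposal, their lower bound is $1+(1-q_i)/(Mp_i)$, with $M=\max Q_{ij}/p_j$. This leaves room for a speed-up by a factor of about $M$ at every state.

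*Example:* Let $p$ be uniform on $\{1,\dots,n\}$ and start at 1. The nearest-neighbour Metropolis walk has $E[\tau(k)]=k^2-k+1$. It saves $n/2$ steps at about $\sqrt{n/2}$ states, far more than the guarantee above can cover. The deterministic rotation has $E[\tau(k)]=k$ and saves as much at half of the states, but it is not reversible. We shall see that no reversible chain improves on the order $\sqrt n$.

Several lower bounds for reversible chains are known. When $q=p$, one has $E[\tau(i)]\ge1/p_i-1$ for all $i$ (Aldous and Fill [1, Chapter 3]). The comparisons of Metropolis-Hastings hitting times by Choi and Huang [3] also use the stationary start. For any $q$, the $p$-average of the savings $1/p_i-E[\tau(i)]$ is at most one [1, Chapter 4]. This does not limit how often the saving is large, because it can be very negative elsewhere.

For a fixed starting state, von Luxburg, Radl and Hein [8, Proposition 5] approximate the mean hitting time by $1/p_i$, refining a commute time estimate of Lovász [7]. Their error term grows with the relaxation time. Our bounds need no assumption on mixing or on the start, and we know of no earlier bounds of this kind. Throughout, chains are finite, irreducible and reversible.

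- In section 2 we bound the mean f.h.t of each state from below in terms of a single electrical potential.

- In section 3 we prove the main result. For every $q$ and $G>0$, the set $S_G=\{i:E[\tau(i)]\le1/p_i-G\}$ satisfies
$$\sqrt{p(S_G)}\le\Big(\frac4{3G}\Big)^{1/4}+\Big(\frac{10}G\Big)^{1/2}.$$
A version with acceptance probabilities extends (1.1), as an approximate lower bound, to all Metropolis-Hastings samplers. For $G\ge2$, the order $G^{-1/2}$ is attained for every target with $\max_ip_i\le1/(4G)$.

- In section 4 we take $p$ uniform. We prove $1/T-1/n\asymp1/k^2$ for the best possible $k$-th smallest mean f.h.t $T$, and $T\sim k^2$ when $k\to\infty$ with $k=o(\sqrt n)$.

- In section 5 we assume $Q_{ij}\le Mp_j$, with $1\le M\le G$, and find the largest value of $p(S_G)$ up to absolute constants.

The tools are the Dirichlet principle and the shorting of level sets of a voltage; see [1, 4], and [2] for another use of such level sets. We also use an inequality of Plackett [10], whose short proof is included. One example borrows from Liu's Metropolized Gibbs sampler [6] the device of never proposing the current state.

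## 2 General f.h.t bounds for reversible kernels

Let $K$ be an irreducible kernel on $\Omega=\{1,\dots,n\}$, $n\ge2$, reversible with respect to $p$. These are exactly the irreducible Metropolis-Hastings kernels with target $p$, since the proposal $Q=K$ reproduces $K$. The starting distribution $q$ is arbitrary. Put $c_{xy}=p_xK_{xy}=c_{yx}$ and

$$\Delta\phi(x)=\sum_yc_{xy}(\phi_x-\phi_y),\qquad \mathcal E(\phi,\psi)=\sum_x\phi_x\Delta\psi(x)=\frac12\sum_{x,y}c_{xy}(\phi_x-\phi_y)(\psi_x-\psi_y).$$

**Definition 2.1** *The* potential *is the unique function $v$ with $\Delta v=q-p$ and $\sum_jp_jv_j=0$. For real $s$, let*

$$b(s)=p(v>s),\qquad A(s)=\sum_jp_j(v_j-s)_+=\int_s^\infty b(u)\,du .$$

Let $U$ be $\{v>s\}$ or $\{v\ge s\}$. Summing $\Delta v=q-p$ over $U$ gives

$$\sum_{x\in U,\ y\notin U}c_{xy}(v_x-v_y)=q(U)-p(U), \tag{2.1}$$

and every term on the left is nonnegative.

Let $\Theta$ be a primitive of a bounded measurable function $\theta$. For $v_x>v_y$, Cauchy-Schwarz gives $(\Theta(v_x)-\Theta(v_y))^2\le(v_x-v_y)\int_{v_y}^{v_x}\theta^2$. Hence, by (2.1),

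$$\mathcal E(\Theta\circ v,\Theta\circ v)\le\int\theta(s)^2(1-b(s))\,ds. \tag{2.2}$$

**Proposition 2.2** *Fix a state $i$ and a number $f\ge e_i:=p_i(1-K_{ii})$. Let $V$ equal $v_j$ with probability $c_{ij}/f$ for each $j\ne i$, and $v_i$ with the remaining probability. For any $\alpha\le\beta$, let $\bar V$ be the point of $[\alpha,\beta]$ nearest to $V$. Then*

$$E[\tau(i)]-1\ \ge\ \frac{2-e_i/f-p_i-q_i}{f}+A(\beta)-E|V-\bar V|-\sqrt{\frac{Var[\bar V]}3}.$$

*Proof:* Let $h_x$ be the mean number of transitions needed to reach $i$ from $x$, with $h_i=0$. Then $\Delta h=p-\mathbf 1_i$, so $\mathcal E(h,\phi)=\sum_xp_x\phi_x-\phi_i$ for every $\phi$. In particular $\mathcal E(h,h)=\sum_xp_xh_x$ and $-v_i=\mathcal E(h,v)=\sum_x(q_x-p_x)h_x$. Using $\mathcal E(h+\phi,h+\phi)\ge0$, we get

$$E[\tau(i)]-1=\mathcal E(h,h)-v_i\ \ge\ 2\Big(\phi_i-\sum_xp_x\phi_x\Big)-\mathcal E(\phi,\phi)-v_i. \tag{2.3}$$

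Put $g(s)=P(V>s)$. Let $\theta$ equal $1$ below $\alpha$, $g$ on $[\alpha,\beta]$, and $0$ above $\beta$. Take $\phi=\mathbf 1_i/f+\psi$, where $\psi=\Theta\circ v$. We have

$$\mathcal E(\mathbf 1_i,\mathbf 1_i)=e_i,\qquad \mathcal E(\mathbf 1_i,\psi)=f\,(\psi_i-E\,\Theta(V)),\qquad E\,\Theta(V)-\sum_xp_x\psi_x=\int\theta\,(g-b).$$

Also, $\Delta v(i)=q_i-p_i$ gives $v_i=(q_i-p_i)/f+EV$, and $EV=\int(g-b)$. Substituting these identities and (2.2) into (2.3),

$$E[\tau(i)]-1\ \ge\ \frac{2-e_i/f-p_i-q_i}f-\int\big[(1-2\theta)(g-b)+\theta^2(1-b)\big]\,ds.$$

Below $\alpha$ the integrand is $1-g$, with integral $E(\alpha-V)_+$. Above $\beta$ it is $g-b$, with integral $E(V-\beta)_+-A(\beta)$. These two parts add up to $E|V-\bar V|-A(\beta)$.

On $[\alpha,\beta]$ the integrand is $g(1-g)-b(1-g)^2\le g(1-g)$. Let $\bar V'$ be an independent copy of $\bar V$, and $F^{-1}$ their quantile function. Then

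$$\int_\alpha^\beta g(1-g)=\frac12E|\bar V-\bar V'|=\int_0^1(2u-1)\big(F^{-1}(u)-E\bar V\big)\,du\le\sqrt{Var[\bar V]/3}$$

by Cauchy-Schwarz. This last bound is Plackett's inequality. □

The *current entering* $i$ is $J_i=q_i+\sum_jc_{ij}(v_j-v_i)_+$. Since $\Delta v(i)=q_i-p_i$,

$$2J_i=p_i+q_i+\sum_jc_{ij}|v_j-v_i|. \tag{2.4}$$

**Corollary 2.3** *For every $i$ and every $f\ge e_i$,*

$$2J_i\ge2-\frac{e_i}f-f\big(E[\tau(i)]-A(v_i)\big). \tag{2.5}$$

*Moreover, $A(v_i)\le E[\tau(i)]$.*

*Proof:* Take $\alpha=\beta=v_i$ in Proposition 2.2 and use (2.4). For the second claim, divide (2.5) by $f$ and let $f\to\infty$. □

## 3 Hitting time analysis for an arbitrary proposal

Proposition 2.2 says that a state can be hit early only if the potential varies considerably among its neighbours. By (2.1), a given range of potentials can contain few such states. Spreading them over a longer range increases $A$, which in turn delays them. We now make this precise.

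### 3.1 Early states

Fix numbers $r_i$ with $1-K_{ii}\le r_i\le1$, and put $f_i=p_ir_i$. Thus $0<e_i\le f_i\le p_i$.

**Definition 3.1** *For $G>0$, the set of* early states *is*

$$S_G(r)=\Big\{i:\ E[\tau(i)]\le\frac1{p_ir_i}-G\Big\}.$$

The choice $r\equiv1$ gives the set $S_G$ of the introduction. Another admissible choice is the acceptance probability $r_i=\sum_j\min\{Q_{ij},p_jQ_{ji}/p_i\}$. For the IMS this equals $1-\lambda_i$, so $1/(p_ir_i)$ is the expression in (1.1).

### 3.2 Windows of the potential

For an interval $I=[\alpha,\beta]$, let $\Omega_I=\{i:v_i\in I\}$, and let $\bar v_j$ be the point of $I$ nearest to $v_j$. We claim that

$$\sum_{i\in\Omega_I}\Big(p_i+q_i+\sum_jc_{ij}|v_j-\bar v_j|\Big)\le2,\qquad \sum_{i\in\Omega_I}\sum_jc_{ij}(\bar v_j-v_i)^2\le2(\beta-\alpha). \tag{3.1}$$

In the first sum, the terms with $v_j>\beta$ total at most $q(v>\beta)\le1-q(\Omega_I)$, by (2.1). Similarly, those with $v_j<\alpha$ total at most $1-p(v\ge\alpha)\le1-p(\Omega_I)$. The second sum is at most $2\mathcal E(\bar v,\bar v)$, and (2.2) applies with $\theta=\mathbf 1_I$.

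**Lemma 3.2** *Let $S\subset S_G(r)$ and $I=[\alpha,\beta]$. Let weights $0\le m_i\le f_i$ on $S\cap\Omega_I$ have sum $N>0$. Then, with $\kappa=2/3$,*

$$N\,(G+A(\beta))\le2+\sqrt{\kappa N(\beta-\alpha)}. \tag{3.2}$$

*Proof:* For $i\in S\cap\Omega_I$, apply Proposition 2.2 with $f=f_i$. Since $e_i\le f_i$ and $Var[\bar V]\le E(\bar V-v_i)^2$,

$$G+A(\beta)\le\frac1{f_i}\Big(p_i+q_i+\sum_jc_{ij}|v_j-\bar v_j|\Big)+\Big(\frac1{3f_i}\sum_jc_{ij}(\bar v_j-v_i)^2\Big)^{1/2}.$$

Multiply by $m_i$ and sum. The result follows from $m_i\le f_i$, Cauchy-Schwarz and (3.1). □

The next lemma combines the windows. We leave $\kappa$ free because section 4 needs a second value.

**Lemma 3.3** *Let $S$ be a nonempty set on which $A(v_i)\le T$, where $T>0$. Suppose that, for some $\kappa>0$, (3.2) holds for all intervals and all weights as above. Put $P=\sum_{i\in S}f_i$ and $D=1/G-1/(G+T)$. Then*

$$\sqrt P\le(2\kappa D)^{1/4}+\sqrt{10/G}.$$

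*Proof:* Lay segments of lengths $f_i$, $i\in S$, end to end on $[0,P]$, in order of decreasing potential. Let $s(z)$ be the potential of a state whose segment contains $z$, and put $w(z)=G+A(s(z))\in[G,G+T]$.

Fix $R>2$, and set $\rho=(1-2/R)^2/\kappa$ and $\eta=R/G$. Suppose $z'=z+R/w(z)\le P$. Apply (3.2) with $I=[s(z'),s(z)]$, taking for $m_i$ the length of the part of segment $i$ inside $[z,z']$. This gives

$$s(z)-s(z')\ge\rho R\,w(z).$$

For $u<s(z)$ we have $b(u)\ge z$, because $p_i\ge f_i$. Therefore $w(z')\ge w(z)(1+\rho Rz)$, and so

$$\frac1{w(z)}-\frac1{w(z')}\ge\frac{\rho\,z\,(z'-z)}{1+\rho RP}. \tag{3.3}$$

Start from $z_0=0$, iterate $z_{m+1}=z_m+R/w(z_m)$, and let $z_L$ be the last iterate in $[0,P]$. The steps lie between $R/(G+T)$ and $\eta$, so $L$ is finite and $P-z_L<\eta$. Hence

$$2\sum_{m<L}z_m(z_{m+1}-z_m)=z_L^2-\sum_{m<L}(z_{m+1}-z_m)^2\ge P^2-3\eta P.$$

Summing (3.3) now gives $\rho(P^2-3\eta P)\le2D(1+\rho RP)$. As $RD\le\eta$, we obtain $P^2\le2D/\rho+5\eta P$, and thus $P\le\sqrt{2D/\rho}+5\eta$. With $R=2+2y$ this reads

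$$P\le\sqrt{2\kappa D}\,\Big(1+\frac1y\Big)+\frac{10}G(1+y).$$

Minimizing over $y>0$ completes the proof. □

### 3.3 Main result

**Theorem 3.4** *Let $K$ be a finite irreducible kernel, reversible with respect to $p$, with any starting distribution. Let $1-K_{ii}\le r_i\le1$ for all $i$. Then, for every $G>0$,*

$$\sum_{i\in S_G(r)}p_ir_i\ \le\ \left[\Big(\frac4{3G}\Big)^{1/4}+\Big(\frac{10}G\Big)^{1/2}\right]^2.$$

*In particular, $p(S_G)\le\sqrt{4/(3G)}+O(G^{-3/4})$ for $G\ge1$, with an absolute implied constant.*

*Proof:* We may assume that $S=S_G(r)$ is nonempty. By Corollary 2.3 and Lemma 3.2, Lemma 3.3 applies with $\kappa=2/3$ and $T=\max_{i\in S}E[\tau(i)]$. Finally, $D\le1/G$. □

*Remark:* Suppose the state sought is drawn from $p$, independently of the chain. The theorem shows that the mean number of steps saved over independent sampling is bounded above in probability, uniformly in $n$, $p$, $K$ and $q$.

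### 3.4 Examples

Partition $\Omega$ into layers $B_1,\dots,B_{L+1}$ of probabilities $\pi_\ell$, and put $z_\ell=\pi_1+\dots+\pi_\ell$. Choose $\gamma_1,\dots,\gamma_L>0$ with $\gamma_{\ell-1}+\gamma_\ell\le\pi_\ell$, where $\gamma_0=\gamma_{L+1}=0$.

From layer $\ell$, the *layered sampler* selects layer $\ell+1$ with probability $\gamma_\ell/\pi_\ell$, layer $\ell-1$ with probability $\gamma_{\ell-1}/\pi_\ell$, and layer $\ell$ with the remaining probability $\sigma_\ell$. It then draws the new state from $p$ conditioned on the selected layer. It starts from $p$ conditioned on $B_1$. This chain is irreducible and reversible.

The layer index is a birth-and-death chain. By the standard formula for such chains, the mean f.h.t of $B_\ell$ is

$$a_\ell=1+\sum_{m<\ell}\frac{z_m}{\gamma_m}. \tag{3.4}$$

Each visit to $B_\ell$ finds a given $i\in B_\ell$ with probability $p_i/\pi_\ell$, independently of the other visits and of the layer process. Successive visits are on average $1/\pi_\ell$ steps apart. Therefore

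$$E[\tau(i)]=\frac1{p_i}-\frac1{\pi_\ell}+a_\ell,\qquad i\in B_\ell. \tag{3.5}$$

Let $\Psi(G)$ be the supremum of $p(S_G)$ over all finite irreducible reversible chains and all starting distributions.

**Theorem 3.5**

*i) If $G\ge2$ and $\max_ip_i\le1/(4G)$, some Metropolis-Hastings sampler with target $p$ and a suitable start has $p(S_G)\ge1/(12\sqrt G)$.*

*ii)* $\displaystyle\ \sqrt{32/27}\le\liminf_{G\to\infty}\sqrt G\,\Psi(G)\le\limsup_{G\to\infty}\sqrt G\,\Psi(G)\le\sqrt{4/3}.$

*Proof: i)* Form $L=\lfloor\sqrt{G/2}\rfloor$ layers greedily, each of probability between $1/(4G)$ and $1/(2G)$. The remaining states have probability at least $3/4$ and form $B_{L+1}$. Take $\gamma_\ell=1/(8G)$. For $\ell\le L$ we have $a_\ell\le2\ell^2\le G$ and $1/\pi_\ell\ge2G$. By (3.5), $p(S_G)\ge L/(4G)\ge1/(12\sqrt G)$.

*ii)* The upper bound is Theorem 3.4. For the lower bound, take $p$ uniform, layers of at least two states, and $\gamma_\ell=\min\{\pi_\ell,\pi_{\ell+1}\}/3$. Then $\sigma_\ell\ge1/3$. Modify the sampler so that, when it stays in a layer, it moves uniformly to one of the *other* states of that layer. The kernel remains symmetric and (3.4) is unchanged.

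Let $B_\ell$ have $d$ states, and let $i\in B_\ell$. Let $t$ be the mean number of transitions needed to reach $i$ from another state of $B_\ell$. From $i$, the first return to $B_\ell$ takes mean time $n/d$ and occurs at $i$ with probability $(1-\sigma_\ell)/d$. The mean return time of $i$ is $n$, so

$$n=\frac nd+\Big(1-\frac{1-\sigma_\ell}d\Big)t .$$

Since $E[\tau(i)]=a_\ell+(1-1/d)t$, it follows that

$$n-E[\tau(i)]=\frac1{\pi_\ell}\cdot\frac{(1+\sigma_\ell)d-1}{d-1+\sigma_\ell}-a_\ell. \tag{3.6}$$

If $n\to\infty$ and the layer probabilities converge to positive limits, this tends to a value of at least $4/(3\pi_\ell)-a_\ell$.

We choose the limits by

$$\pi_1=\frac4{3(G+2)},\qquad \pi_{\ell+1}=\pi_\ell\Big(1-\frac94z_\ell\Big).$$

Summing the recursion gives

$$\pi_1-\pi_{\ell+1}=\frac98\Big(z_\ell^2+\sum_{m\le\ell}\pi_m^2\Big). \tag{3.7}$$

If $\pi_1,\dots,\pi_\ell$ are positive, (3.7) for $\ell-1$ yields $z_\ell\le\sqrt{8\pi_1/9}+\pi_1$. For large $G$ this is below $4/9$, so $\pi_{\ell+1}>0$. Thus the sequence is positive, decreasing and summable. By (3.7), its sum $z$ satisfies $\pi_1\le\frac98(z^2+\pi_1z)$, whence

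$$z\ge\sqrt{8\pi_1/9}-\pi_1=(1-o(1))\sqrt{32/(27G)}.$$

The recursion also gives $4/(3\pi_{\ell+1})-4/(3\pi_\ell)=3z_\ell/\pi_{\ell+1}=a_{\ell+1}-a_\ell$. Hence $4/(3\pi_\ell)-a_\ell=G+1$ for every $\ell$.

Keep the first $L$ terms and give the remaining probability to $B_{L+1}$. By (3.6), the first $L$ layers lie in $S_G$ for large $n$. So $\Psi(G)\ge z_L$ for every $L$, and therefore $\Psi(G)\ge z$. □

## 4 Independent sampling vs. the best kernel for a uniform target

Let $p$ be uniform on $n\ge2$ states. Let $T(n,k)$ be the infimum of the $k$-th smallest of the numbers $E[\tau(i)]$, over all irreducible reversible kernels and all starting distributions. Independent sampling gives the value $n$, and the walk on a line gives about $k^2$. The best possible hitting rate combines the two.

**Theorem 4.1**

*i) For all $1\le k\le n$,*
$$\frac1n+\frac1{128\,k^2}\le\frac1{T(n,k)}\le\frac1n+\frac{1000}{k^2}.$$

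*ii) If $k\to\infty$ and $k=o(\sqrt n)$, then $T(n,k)/k^2\to1$.*

*Proof: i)* Suppose a set $S$ of $k$ states has $E[\tau(i)]\le T<n$. Put $G=n-T$ and $\Lambda=(1/T-1/n)^{-1}\ge1$. In Lemma 3.3, with $r\equiv1$, we have $P=k/n$, $D=\Lambda/n^2$ and $1/G=(1+\Lambda/n)/n$. Hence, with $\kappa=2/3$,

$$\sqrt k\le(2\kappa\Lambda)^{1/4}+\sqrt{10(1+\Lambda/n)}. \tag{4.1}$$

If $\Lambda\le k^2$, then $1+\Lambda/n\le2\sqrt\Lambda$, and (4.1) gives $k^2\le((4/3)^{1/4}+\sqrt{20})^4\Lambda\le1000\Lambda$. So $\Lambda\ge k^2/1000$ in every case, which is the right-hand inequality.

For the left-hand inequality we consider two cases.

*Case I: $k\le n/8$.* Put $d=\lceil8k^2/n\rceil\le k$ and $L=\lceil k/d\rceil\le2k/d$. Use the layered sampler with $d$ states in each of the first $L$ layers, and $\gamma_\ell=d/(2n)$. Then $a_\ell=1+\ell(\ell-1)$, so (3.5) gives

$$T(n,k)\le n-\frac nd+L^2.$$

If $d=1$, then $T(n,k)\le k^2\le n/8$, which suffices. If $d\ge2$, then $d\le16k^2/n$ and $L^2\le n/(2d)$. Therefore

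$$\frac1{T(n,k)}-\frac1n\ge\frac{n-T(n,k)}{n^2}\ge\frac1{2dn}\ge\frac1{32k^2}.$$

*Case II: $k>n/8$.* Take $K_{ij}=1/(n-1)$ for $i\ne j$, and $q=p$. Every state has $E[\tau(i)]=n-1+1/n\le n-1/2$. So $1/T(n,k)-1/n\ge1/(2n^2)\ge1/(128k^2)$.

*ii)* Case I with $d=1$ shows that eventually $T(n,k)\le k^2$. Conversely, let $S$ and $T$ be as in *i)*, with $T\le k^2$. Put $\epsilon=\sqrt{T/n}$, which tends to zero. Taking $f=1/(\epsilon n)$ in (2.5) gives $J_i\ge1-\epsilon$ on $S$.

Let weights $0\le m_i\le1/n$ on $S\cap\Omega_I$ have sum $N>0$. By (2.4), (3.1) and Cauchy-Schwarz,

$$2(1-\epsilon)nN\le2+\sum_im_i\sum_jK_{ij}|\bar v_j-v_i|\le2+\sqrt{2N(\beta-\alpha)}.$$

Also $G+A(\beta)\le G+T=n$. Thus, once $\epsilon\le1/2$, inequality (3.2) holds with $2\kappa=(1-\epsilon)^{-2}$. By Lemma 3.3, so does (4.1). Since $\Lambda=T/(1-\epsilon^2)$, we get $\sqrt k\le(1+o(1))T^{1/4}+O(1)$. □

## 5 Sharp bounds for proposals dominated by the target

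The examples of section 3.4 propose some states far more often than $p$ does. We now restrict this through the parameter $M$ of [9, Theorem 5.1]. Let $\Psi(G,M)$ be the supremum of $p(S_G)$ over all finite targets, all starting distributions, and all irreducible Metropolis-Hastings kernels whose proposal satisfies $Q_{ij}\le Mp_j$ for all $i,j$.

**Theorem 5.1** *Let $1\le M\le G$ and $\Phi=\min\{M,\sqrt{M\log(eG/M)}\}$. Then*

$$\frac{\Phi}{2000\,G}\le\Psi(G,M)\le\frac{40\,\Phi}G.$$

*The lower bound is achieved with the uniform target on $\lceil2G\rceil$ states.*

*Proof of the upper bound:* We have $c_{ij}\le Mp_ip_j$ for $i\ne j$. Taking $f=p_i$ in (2.5),

$$J_i\ge\tfrac12\,p_i\,(G+A(v_i)),\qquad i\in S_G. \tag{5.1}$$

Fix $W\in\{G,2G,4G,\dots\}$. Let $S'$ be any nonempty subset of $S_G$ on which $W\le G+A(v_i)<2W$. For $u\le s$, put

$$Y(u,s)=\sum_{j:\,u<v_j\le s}p_j(v_j-u).$$

Let $s_1$ be the largest potential in $S'$. Given $s_m$, let $s_{m+1}$ be the largest potential $u<s_m$ in $S'$ with $Y(u,s_m)>W/(4M)$. Stop at $s_L$ when there is none, and set $s_{L+1}=-\infty$.

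If $i\in S'$ and $s_{m+1}<v_i\le s_m$, then $Y(v_i,s_m)\le W/(4M)$. So (5.1) gives

$$\frac{p_iW}2\le q_i+\frac{p_iW}4+\sum_{j:\,v_j>s_m}c_{ij}(v_j-v_i).$$

Sum over these $i$. By (2.1), the first and last terms on the right contribute at most $q(v\le s_m)+q(v>s_m)=1$. Consequently,

$$p(S')\le4L/W. \tag{5.2}$$

To bound $L$, write $b_m=b(s_m)$ and, for $m<L$, $Y_m=Y(s_{m+1},s_m)$. Then $0<Y_m\le(b_{m+1}-b_m)(s_m-s_{m+1})$. With $\xi_m=1-b_m/b_{m+1}\in(0,1]$, it follows that

$$A(s_{m+1})-A(s_m)=Y_m+b_m(s_m-s_{m+1})\ge\frac{Y_m}{\xi_m}>\frac W{4M\xi_m}.$$

The left sides sum to less than $W$, so $\sum_{m<L}1/\xi_m\le4M$. Also, if $b_1>0$, then $\sum_{m<L}\xi_m\le\log(b_L/b_1)$. Using $\xi_m\le1$ for the first bound below and Cauchy-Schwarz for the second,

$$L\le1+4M,\qquad L\le1+2\sqrt{M\log(b_L/b_1)}. \tag{5.3}$$

Summing (5.2) over $W$ with the first bound gives $p(S_G)\le40M/G$. For the other estimate, we split $S_G$ into three classes.

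*Class I: $b(v_i)<\sqrt M/G$.* Let $s$ be the lowest potential in this class. The states above $s$ have probability less than $\sqrt M/G$. The states of $S_G$ at potential $s$ have probability at most $4/G$, by (5.2) with $L=1$.

*Class II: $\sqrt M/G\le b(v_i)\le1/\sqrt M$.* Here $b_L/b_1\le G/M$ for each $W$. By (5.2) and (5.3), this class has probability at most $(8+16\sqrt{M\log(G/M)})/G$.

*Class III: $b(v_i)>1/\sqrt M$.* For a given $W$, let the corresponding states have probability $N>0$ and potentials spanning $[\alpha,\beta]$. Since $b(\beta)(\beta-\alpha)\le A(\alpha)-A(\beta)<W$, we have $\beta-\alpha<W\sqrt M$. Lemma 3.2 gives

$$NW\le2+\sqrt{\tfrac23\sqrt M\cdot NW},$$

so $NW\le4+\frac23\sqrt M$. Summing over $W$, this class has probability at most $(8+\frac43\sqrt M)/G$.

The three bounds add up to at most $40\sqrt{M\log(eG/M)}/G$. □

*Proof of the lower bound:* Let $p$ be uniform on $n=\lceil2G\rceil\le3G$ states. If $\Phi<320$, take $Q_{ij}=p_j$ and start at a fixed state. That state belongs to $S_G$, and $1/n\ge\Phi/(960G)$.

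Now suppose $\Phi\ge320$, so that $M\ge320$ and $n\ge640$. Put

$$M'=\frac M5,\qquad H=\log\frac n{2M'},\qquad \delta=\min\Big\{1,\sqrt{H/M'}\Big\},\qquad L=\Big\lfloor\frac{\delta M'}{64}\Big\rfloor.$$

As $H\ge\log(eG/M)$, we have $\delta M'\ge\Phi/5\ge64$, and hence $L\ge\Phi/640$.

Let $n_\ell=\lfloor e^{\delta\ell}\rfloor$ for $1\le\ell\le L$. Since $\delta L\le H$ and $\delta\le1$,

$$n_\ell\le\frac n{2M'},\qquad n_1+\dots+n_\ell\le\frac{4n_\ell}\delta. \tag{5.4}$$

Arrange disjoint groups of states in the order $C_1,\{g_1\},C_2,\{g_2\},\dots,C_L,\{g_L\}$, with $|C_\ell|=n_\ell$. They use at most $8n_L/\delta\le n/16$ states. Define a symmetric kernel as follows:

- $K_{xy}=M'/n$ when $x$ and $y$ lie in consecutive groups;
- $K_{xy}=1/(2n)$ between $g_L$ and each unused state;
- all other off-diagonal entries are zero.

By (5.4) and $2M'\le n$, the off-diagonal row sums are at most one. Put the remainder on the diagonal, and start in $C_1$.

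Treat the unused states as one last group. The group index is then a birth-and-death chain, so (3.4) applies. By (5.4), passing from $g_{\ell-1}$ to $C_\ell$, or from $C_\ell$ to $g_\ell$, takes mean time at most

$$\frac{8n_\ell/\delta}{n_\ell M'/n}=\frac{8n}{\delta M'}.$$

Therefore $E[\tau(g_\ell)]\le1+16Ln/(\delta M')\le1+n/4\le n-G$ for every $\ell\le L$. So $p(S_G)\ge L/n\ge\Phi/(1920G)$.

It remains to find an admissible proposal for $K$. Split $\Omega$ into sets $\Omega_0,\Omega_1,\Omega_2$ of at least $n/4$ states each, with indices taken modulo 3. For $x\in\Omega_a$, let $Q_{xx}=0$ and

$$Q_{xy}=K_{xy}+K_{xx}\,\frac{\mathbf 1\{y\in\Omega_{a+1}\}}{|\Omega_{a+1}|},\qquad y\ne x.$$

Then $Q$ is stochastic and $Q_{xy}\le(M'+4)/n\le Mp_y$. For $x\neq y$, at most one of $Q_{xy},Q_{yx}$ exceeds $K_{xy}$. Hence $\min\{Q_{xy},Q_{yx}\}=K_{xy}$, and $K$ is the Metropolis-Hastings kernel of $Q$. □

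Taking $G=n/2$ gives the following.

**Corollary 5.2** *Let $p$ be uniform on $n$ states and $1\le M\le n/2$. Over all irreducible Metropolis-Hastings samplers with $Q_{ij}\le M/n$ and all starting distributions, the largest number of states with $E[\tau(i)]\le n/2$ is, up to absolute constant factors,*

$$\min\Big\{M,\ \sqrt{M\log\frac{en}{2M}}\Big\}.$$

## 6 Conclusion

The barrier $1/p_i$ found for the IMS in [9] nearly persists for every finite irreducible Metropolis-Hastings sampler. For large $G$, a suitable proposal and start can save $G$ steps on a set of probability of order $G^{-1/2}$, and this order cannot be exceeded. A dominated proposal reduces it to the order given in Theorem 5.1. The rotation in the introduction shows that reversibility is needed.

We have not determined the best constant in Theorem 3.5, which lies between $\sqrt{32/27}\approx1.089$ and $\sqrt{4/3}\approx1.155$. The numerical constants in Theorems 4.1 *i)* and 5.1 have not been optimized.
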